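# Greedy sparse recovery below the Gaussian rate from very heavy-tailed measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—For matrices with iid. entries, the known polynomial-time methods for recovering all $s$-sparse vectors in $\mathbb R^n$ need the Gaussian rate of $s\log(n/s)$ measurements. Heavy tails are usually treated as an obstacle to reaching this rate. We prove that sufficiently heavy tails allow a greedy algorithm to go below it.**

**Our algorithm runs in polynomial time, does not split the sample, and recovers all $s$-sparse vectors from $\mathcal O(s+s\log n/\log(e/p))$ measurements, where $p$ quantifies the decay of the far tail. For every distribution with a slowly varying tail, this is $o(s\log n)$ as $s\to\infty$. For log-Cauchy entries it is $\mathcal O(s\log n/\log(2s))$, which is the optimal order $\mathcal O(s)$ whenever $s$ is at least a fixed power of $n$. The algorithm tolerates bounded noise and a constant fraction of arbitrary outliers. In the log-Cauchy case, no decoder attains its error guarantee with a smaller order of measurements.**

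## I. Introduction

Compressed sensing [1], [2] asks for an $s$-sparse vector $x\in\mathbb R^n$, given

$$y=Ax+w\in\mathbb R^m,\qquad m\le n,$$

where $w$ is noise. Throughout, the entries $a_{ji}$ of $A$ are independent copies of a random variable $\xi$ with $P(\xi=0)=0$.

If $\xi$ has a density, then $2s$ noiseless measurements determine $x$. Efficient methods need more. For Gaussian entries, basis pursuit and the standard greedy algorithms succeed with $m$ of order $s\log(n/s)$, and no matrix lets basis pursuit recover all $s$-sparse vectors with a smaller order [3]. There is evidence that, for Gaussian entries, the logarithm reflects a computational barrier [4].

Most work on heavy tails aims to preserve this rate. Basis pursuit does so under about $\log n$ moments [5], [6]. It can fail with fewer, even after column normalization [5], [7]. Fuchs, Krahmer, and Kueng [8] gave a greedy method based on median-of-means that needs only four moments. It approximates one fixed signal to accuracy $\epsilon$ from $\mathcal O(s\log(n\log\frac1\epsilon)\log\frac1\epsilon)$ measurements, using fresh rows in each iteration. Related robust gradient methods appear in [9], [10].

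The logarithm can be removed by designing the matrix, as in Prony's method [3] or, for random signals or a fixed signal, with spatial coupling [11] and sparse graph codes [12]. Lattice reduction removes it when the amplitudes lie on a known grid [13]. We know of no earlier polynomial-time method that recovers all real $s$-sparse vectors from $o(s\log(n/s))$ measurements with iid. entries.

Theorem 5 provides such a method. As in [8], the back-projection $A^*y$ is replaced by a nonlinear statistic. Here the statistic exploits the outliers of $A$, because a very heavy-tailed sum is close to its largest term [14].

The closest earlier work is by Li and Zhang [15]. They used stable matrices of index near zero and observed that repeated values among the ratios $y_j/a_{ji}$ reveal $x_i$. Their guarantees concern a fixed signal and retain a logarithmic factor. We borrow this ratio test, as well as the voting idea of expander decoders [16]. Two further ingredients are needed:

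- A spanning-forest argument shows that no choice of signal creates many misleading ratios.
- Horstein's probabilistic bisection [17], analyzed in the manner of weighted majority [18], turns mostly correct signs into exact recovery. No norm of the error has to decrease from one step to the next.

Our distributions have infinite mean, so the result complements [8] and does not contain it. The gain comes from the large dynamic range of the measurements. Noise is measured against a typical entry of $A$, not against $\|y\|_2$.

## II. Voting with Ratios

Write $G(t)=P(|\xi|>t)$. We assume that, for some $\alpha\in(0,1)$ and $\kappa\ge1$,

$$G(t)\le\kappa\lambda^\alpha G(\lambda t)\qquad\text{for all }t>0,\ \lambda\ge1.\tag{1}$$

Neither symmetry nor a density is required. Let $\eta\in(0,\frac12]$ be the failure probability, and let $p\in(0,1]$ satisfy

$$G(2t)\ge(1-p)G(t)\qquad\text{whenever }t>0\text{ and }G(t)\le\frac{C\log(n/\eta)}{m}.\tag{2}$$

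A small $p$ thus means a very heavy far tail. The number of measurements is assumed to satisfy

$$n\ge m\ge Cs\left(1+\frac{\log(n/\eta)}{\log(e/p)}\right).\tag{3}$$

The constants $\beta\in(0,\frac1{10}]$ and $C\ge1/\beta$ depend only on $\alpha,\kappa$ and are fixed in Lemma 2. We set

$$k=11s,\quad K=11k,\quad h=\lceil\beta m\rceil,\quad L=\lceil10^5\log(n/\eta)\rceil,\quad\delta=2^{-10}.$$

Note that $h\le2\beta m\le m/5$. The following deterministic property takes the place of the Restricted Isometry Property.

**Definition 1.** A *pair* $(i,u)$ consists of a column index $i$ and a number $u\ne0$. Its *term* in row $j$ is $|a_{ji}u|$. Its *width* at level $t>0$ is the number $N$ of its terms exceeding $t$, and its *load* is $\mathrm{load}_t(i,u)=\max\{N-L,0\}$. The load of a list of pairs is the sum of their loads. A vector $v$ is identified with the list of all $(i,v_i)$ with $v_i\neq0$.

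A row is *clean* for a list at level $t$ if its terms can be labelled small or large such that

- the small terms sum to at most $\delta t$, and
- any two large terms from different columns differ by a factor of at least $1/\delta$.

The matrix $A$ is *separating* if it has no zero entry and the following hold at every level $t$.

- **(S1)** If a vector has load greater than $8h$, then at least $2h$ rows contain a term of it that exceeds $t$.
- **(S2)** If a list of at most $K$ pairs has load at most $48h$, then all but at most $h/100$ rows are clean for it.

**Lemma 2.** *The constants $\beta$ and $C$ can be chosen such that, under (1)–(3), $A$ is separating with probability at least $1-\eta$.*

*Proof.* By rescaling the pairs, it suffices to treat the level $t=1$.

**– Step I: Preliminaries.** Let $Q(\theta)=\inf\{t>0:G(t)\le\theta\}$, so that $Q(\theta)=0$ for $\theta\ge1$. For $0<\theta<1$ we have $Q(\theta)>0$ and

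$$\frac\theta\kappa\le G(Q(\theta))\le\theta,\qquad E\left[\frac{|\xi|}{Q(\theta)}\mathbf 1\{|\xi|\le Q(\theta)\}\right]\le\frac{\kappa\theta}{1-\alpha}.\tag{4}$$

The lower bound follows from $\theta<G(Q(\theta)/\lambda)\le\kappa\lambda^\alpha G(Q(\theta))$ as $\lambda\downarrow1$. The expectation is at most $\int_0^1G(\tau Q(\theta))\,d\tau$, to which (1) applies.

We may write $|a_{ji}|=Q(U_{ji})$ with independent uniform $U_{ji}\in(0,1)$. Then $|a_{ji}|>\tau$ if and only if $U_{ji}<G(\tau)$. By the Chernoff bound, except with probability $n^2e^{-L/8}$, every column has at least $l/2$ values $U_{ji}<l/m$ for every integer $l\in[L,m]$. On this event, taking $l=\lfloor mG(1/|u|)\rfloor$ shows that every pair $(i,u)$ of width $N$ satisfies

$$mG(1/|u|)\le\max\{L,4N\}.\tag{5}$$

Put $b=\lceil h/300\rceil$. If an event concerning a single row has probability at most $q$, then it occurs in $b$ or more rows with probability at most

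$$\binom mbq^b\le(emq/b)^b.\tag{6}$$

**– Step II: Property (S1).** Pairs of positive load have width greater than $L$. If $L\ge2h$, one such pair suffices, so assume $L<2h$.

Let $B_i(N)$ be the set of the $N$ rows with the smallest $U_{ji}$. For different columns, these are independent uniformly random subsets. Given a vector of load greater than $8h$, select pairs of positive load until their widths $N_i$ sum to at least $8h$. Then decrease the last $N_i$ so that the sum equals $8h$. This uses at most $8h/L+1\le10h/L$ columns.

For a fixed choice of columns and sizes,

$$P\Big(\Big|\bigcup_iB_i(N_i)\Big|\le2h\Big)\le\binom m{2h}\Big(\frac{2h}m\Big)^{8h}\le\big(e^2(2/5)^6\big)^h\le e^{-2h}.$$

There are at most $(nm+1)^{10h/L}\le e^h$ choices. Hence (S1) fails with probability at most $e^{-h}\le e^{-L/2}$.

**– Step III: Labelling the terms.** Consider a list $(i_c,u_c)_c$ as in (S2), with widths $N_c$. Call $c$ *wide* if $N_c>2L$ and *narrow* otherwise. The wide pairs have total width at most $96h$, so there are at most $48h/L$ of them.

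The *type* of the list records the columns $i_c$, which pairs are wide, and the widths of the wide pairs. We consider only types that obey the preceding bounds. There are at most $n^{3K}$ of them.

Choose $\gamma\in(0,1)$ so small that, with $D=384\kappa\gamma^{-\alpha}$,

$$\frac{2\kappa\gamma D}{\delta(1-\alpha)}\le\frac{10^{-4}}2,\qquad\text{and set}\qquad\beta=\frac{10^{-4}}{4D^2}.$$

This is possible because $\alpha<1$. Put $\theta_*=16\kappa L/m$ and

$$(\theta_c,\gamma_c)=\begin{cases}(4\kappa\gamma^{-\alpha}N_c/m,\ \gamma)&\text{for wide }c,\\(\theta_*,\ 2p)&\text{for narrow }c.\end{cases}$$

Then $\Theta:=\sum_{c\text{ wide}}\theta_c\le Dh/m<1$. Label the term of $c$ in row $j$ large if $|a_{ji_c}|>Q(\theta_c)$, and small otherwise. For a fixed type, it is large with probability at most $\theta_c$.

For $C$ large enough, (2) applies to all positive $\tau\ge Q(\theta_*)$. Iterating it gives, for such $\tau$ and all $l\in\mathbb N$,

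$$G(2^l\tau)\ge(1-lp)G(\tau).\tag{7}$$

We claim that (5) implies

$$|u_c|\,Q(\theta_c)\le\gamma_c.\tag{8}$$

For wide $c$, (1) and (5) give $G(\gamma/|u_c|)\le\theta_c$, which is (8).

For narrow $c$, we may assume $\tau_*:=Q(\theta_*)>0$. By (4) and (5), $G(1/|u_c|)\le8L/m\le G(\tau_*)/2$. Therefore $l=\lceil\log_2(1/(|u_c|\tau_*))\rceil$ is positive, and (7) forces $lp\ge1/2$. Hence $1/(|u_c|\tau_*)\ge2^{l-1}\ge l\ge1/(2p)$, as claimed.

By (8), a small term of $c$ in row $j$ is at most

$$S_{jc}=\gamma_c\frac{|a_{ji_c}|}{Q(\theta_c)}\mathbf 1\{|a_{ji_c}|\le Q(\theta_c)\},$$

where $S_{jc}=0$ if $Q(\theta_c)=0$. This variable depends on the list only through its type, and $E[S_{jc}]\le\kappa\gamma_c\theta_c/(1-\alpha)$ by (4).

Consequently, row $j$ is clean unless one of the following occurs:

- **(a)** Two wide pairs from different columns have large terms, or $\sum_{c\text{ wide}}S_{jc}>\delta/2$.
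- **(b)** $\sum_{c\text{ narrow}}S_{jc}>\delta/2$.
- **(c)** A narrow pair $c$ and a pair $c'$ with $i_{c'}\ne i_c$ have large terms that differ by a factor of less than $2^{10}$.

Since $3(b-1)<h/100$, it remains to show that each case occurs in fewer than $b$ rows, simultaneously for all lists.

**– Step IV: Cases (a) and (b).** For a fixed type, independence and Markov's inequality bound the probability of (a) by

$$\Theta^2+\frac{2\kappa\gamma\Theta}{\delta(1-\alpha)}\le10^{-4}\frac hm.$$

The bound (6) is then at most $e^{-2b}$. Case (a) involves only the wide pairs, for which there are at most $(nm+1)^{48h/L}\le e^b$ choices. If $48h<L$, there are no wide pairs. Otherwise, the total failure probability is at most $e^{-b}\le e^{-L/14400}$.

Put $\Lambda=K\theta_*$. By Markov's inequality and (6), for a fixed type, (b) occurs in $b$ rows with probability at most

$$\left(\frac{em}b\cdot\frac{4\kappa p\Lambda}{\delta(1-\alpha)}\right)^b.\tag{9}$$

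**– Step V: Case (c).** This case depends on the amplitudes $u_c$, which range over an unbounded set. Fix a type and suppose that some list of this type has $b$ rows in case (c). For each of these rows $j$, choose responsible pairs $c_j$ and $c_j'$, with $c_j$ narrow. The integers $d_c=\lfloor\log_2|u_c|\rfloor$ then satisfy

$$\Big|\log_2|a_{ji_{c_j}}|-\log_2|a_{ji_{c_j'}}|+d_{c_j}-d_{c_j'}\Big|<11.\tag{10}$$

Now fix the $b$ rows and the choices $(c_j,c_j')$. We bound the probability that all $2b$ terms are large and that (10) has an integer solution $d$.

Regard each row $j$ as an edge between $c_j$ and $c_j'$. The resulting multigraph has at most $K$ vertices. Fix a spanning forest of it, with $f\le K$ edges, and expose the corresponding rows of $A$ first. In each of them, both terms are large with probability at most $\theta_*\theta_{c_j'}$.

Given these rows, (10) leaves at most 22 values for the difference $d_{c_j}-d_{c_j'}$ along each forest edge. These differences determine the differences along all other edges. Fix one of the at most $22^f$ possibilities.

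In each remaining row, condition on $a_{ji_{c_j'}}$. The independent variable $|a_{ji_{c_j}}|$ must then exceed $Q(\theta_*)$ and lie in a prescribed interval $(\tau,2^{22}\tau)$. By (7), applied at $\max\{\tau,Q(\theta_*)\}$, this has probability at most $22p\theta_*$. The rows are independent, so the probability in question is at most

$$22^f(22p)^{b-f}\prod_j\theta_*\theta_{c_j'}\le(22\sqrt p)^b\prod_j\theta_*\theta_{c_j'}.$$

Here we used $b\ge2K$, which follows from (3) for large $C$.

In each row, the sum of $\theta_*\theta_{c'}$ over all choices $(c,c')$ is at most $\Lambda(\Lambda+\Theta)\le\Lambda(1+\Lambda)$. Summing also over the sets of $b$ rows, the failure probability for the fixed type is at most

$$\left(\frac{22em}b\,\Lambda(1+\Lambda)\sqrt p\right)^b.\tag{11}$$

**– Step VI: The choice of $C$.** Let $\omega=\log(e/p)\ge1$. By (3), $\Lambda\le C_1\omega/C$, where $C_1$ depends only on $\kappa$. Moreover, $m/b\le300/\beta$ and $\omega^2\sqrt p\le15e^{-\omega/4}$. For large $C$, both (9) and (11) are therefore at most $e^{-\omega b/4}$.

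The total failure probability is at most

$$n^2e^{-L/8}+e^{-L/2}+e^{-L/14400}+2n^{3K}e^{-\omega b/4}.$$

Each of the first three summands is at most $\eta/4$ by the choice of $L$. So is the last one for large $C$, since (3) gives $\omega b\ge C\beta s\log(n/\eta)/300$. □

The analysis of the algorithms is deterministic. Let $\bar a=\max_{j,i}|a_{ji}|$. Let $\underline a$ be the largest number such that every column has at least $m/2$ entries of modulus at least $\underline a$.

Suppose that row $j$ is clean for a vector $v$ at level $T$, and let $M=\max_i|a_{ji}v_i|$. The large terms are dominated by a geometric series with ratio $\delta$, so

$$\sum_i|a_{ji}v_i|-M\le\delta T+2\delta M.\tag{12}$$

**Lemma 3.** *Let $A$ be separating, $v$ be $k$-sparse, and $t>0$. Assume that $|(Av)_j|>1.01t$ for at most $1.01h$ rows. Then $v$ has load at most $8h$ at level $8t$. Furthermore, $\sum_i|a_{ji}v_i|\le2t$ for at least $3m/4$ rows, and $\|v\|_1\le8t/\underline a$.*

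*Proof.* Suppose that the load at level $8t$ exceeds $8h$. Let $T$ be the largest of the levels $8t,16t,32t,\dots$ at which it does. Apply (S1) at level $T$ and (S2) at level $2T$. At least $1.99h$ rows are clean at level $2T$ and have $M>T$. By (12), they satisfy $|(Av)_j|\ge(1-4\delta)M>4t$, a contradiction.

Thus (S2) applies at level $8t$. At least $m-1.02h\ge3m/4$ rows are clean and satisfy $|(Av)_j|\le1.01t$. In these rows, (12) gives $(1-2\delta)M\le(1.01+8\delta)t$, and then $\sum_i|a_{ji}v_i|\le2t$.

Every column has at least $m/4$ entries of modulus at least $\underline a$ in these rows. Summing over them gives $\frac m4\underline a\|v\|_1\le2tm$. □

Given a residual $r\approx Av$, we now estimate signs of entries of $v$. Let $H$ consist of $h$ rows with the largest $|r_j|$, and let $t=\min_{j\in H}|r_j|$. A pair $(i,u)$ *explains* a row $j\in H$ if $|r_j|/2\le|a_{ji}u|\le2|r_j|$. Its *price* is

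$$\mathrm{price}(i,u)=\frac h{10k}+\frac{\mathrm{load}_{16t}(i,u)}{40}.$$

---

**Algorithm 1** Sign estimation from ratios

**Input:** Matrix $A$ and residual $r\in\mathbb R^m$ with $t>0$.

**Output:** A multiset of votes $(i,\sigma)\in[n]\times\{\pm1\}$.

**function** Votes($r;A$)

1. The candidates are the pairs $(i,r_j/a_{ji})$ with $i\in[n]$ and $j\in H$. All rows of $H$ start unclaimed.
2. **while** fewer than $h/2$ rows are claimed **do**
   - Select a candidate $(i,u)$ that explains at least $\mathrm{price}(i,u)$ unclaimed rows. Abort if there is none.
   - Claim these rows. Each of them casts the vote $(i,\operatorname{sign}(r_j/a_{ji}))$.
3. **return** the votes.

---

**Theorem 4.** *Let $A$ be separating, $v$ be $k$-sparse, $\nu>0$, and $r=Av+w$. Assume that $|w_j|\le\nu$ for all but at most $h/100$ rows.*

1. *If $t\le100\nu$, then $\sum_i|a_{ji}v_i|\le200\nu$ for at least $3m/4$ rows, and $\|v\|_1\le800\nu/\underline a$.*
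2. *If $t>100\nu$, then Algorithm 1 does not abort, and at least 90% of its votes $(i,\sigma)$ satisfy $\sigma v_i>\nu/\bar a$.*

*Proof.* A row outside $H$ with $|w_j|\le\nu$ has $|(Av)_j|\le t+\nu$. Hence Lemma 3 applies with $\max\{t,100\nu\}$ in place of $t$. This proves the first claim.

Now let $t>100\nu$. By Lemma 3, $v$ has load at most $8h$ at level $8t$. Call $j\in H$ *good* if $|w_j|\le\nu$ and $j$ is clean for $v$ at level $8t$. At most $0.02h$ rows of $H$ are not good.

In a good row, let $i(j)$ be the column of the largest term $M$. By (12),

$$|r_j-a_{j,i(j)}v_{i(j)}|\le\nu+8\delta t+2\delta M\le0.018|r_j|+0.002M.$$

This implies $M\le1.03|r_j|$, and therefore

$$|r_j-a_{j,i(j)}v_{i(j)}|\le|r_j|/40.\tag{13}$$

Suppose that fewer than $h/2$ rows are claimed. Let $W_i$ be the set of unclaimed good rows with $i(j)=i$, so that $\sum_i|W_i|>0.48h$. For each nonempty $W_i$, take a candidate $(i,r_j/a_{ji})$ with $j\in W_i$.

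By (13), this candidate explains all of $W_i$ and satisfies $|r_j/a_{ji}|\le2|v_i|$. Its load at level $16t$ is thus at most $\mathrm{load}_{8t}(i,v_i)$. The prices of these at most $k$ candidates sum to at most $h/10+8h/40=0.3h$. One of them can therefore be selected, and the algorithm does not abort.

The selected candidates have total price at most $h$. So there are at most $10k$ of them, and their load at level $16t$ is at most $40h$. Together with $v$, they form a list to which (S2) applies at level $16t$.

Consider a good row $j$ that is clean for this list and is claimed by $(i,u)$. The terms $|a_{ji}u|$ and $|a_{j,i(j)}v_{i(j)}|$ are both at least $t/2>16\delta t$, so both are large. They differ by a factor of less than 3, which forces $i=i(j)$. By (13), the vote of this row satisfies $\sigma v_i\ge\frac{39}{40}t/\bar a>\nu/\bar a$.

This covers all but at most $0.03h$ of the at least $h/2$ votes. □

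## III. Iterative Median Algorithm

Theorem 4 does not control the size of the error on coordinates with wrong votes. Adding the selected candidates to the current approximation could therefore increase the error by an enormous factor.

Instead, we maintain a probability distribution $\pi_i$ for each coordinate and use its median as the estimate. Votes only reweight these distributions, so the harm done by a wrong vote is bounded at every scale. The same measurements are used in all iterations.

---

**Algorithm 2** Sparse recovery via iterated medians

**Input:** Matrix $A$, measurements $y$, tolerance $\nu>0$, and the parameters $s,h,L$.

**Output:** An approximation $\hat x$ with fewer than $10s$ nonzero entries.

**function** Iterative-Median($y;A;\nu$)

1. Set $R=8(\|y\|_\infty+\nu)/\underline a$. Each $\pi_i$ starts with mass $1-\frac1n$ at $0$ and mass $\frac1n$ spread uniformly over $[-R,R]$.
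2. **repeat**
   - Let $z_i$ be the smallest median of $\pi_i$ for each $i$, and set $r=y-Az$.
   - **if** $|\operatorname{supp}(z)|\ge10s$, cast one vote $(i,-\operatorname{sign}z_i)$ for each $i\in\operatorname{supp}(z)$;
   - **else if** the $h$-th largest $|r_j|$ is at most $100\nu$, **return** $\hat x=z$;
   - **else** cast the votes given by Votes($r;A$).
   - Let $g_{i,\sigma}$ be the fraction of the votes that equal $(i,\sigma)$. For all $i$ and $\sigma$, multiply $\pi_i$ by $1+g_{i,\sigma}$ on $\{u:\sigma(u-z_i)>0\}$. Then normalize each $\pi_i$.

---

**Theorem 5.** *Assume (1)–(3). With probability at least $1-\eta$, the following holds simultaneously for all $s$-sparse $x\in\mathbb R^n$, all $\nu>0$, and all $w\in\mathbb R^m$ with $|w_j|\le\nu$ for all but at most $\beta m/100$ rows.*

*On input $y=Ax+w$, Algorithm 2 returns a vector $\hat x$ with*

$$\sum_{i=1}^n|a_{ji}|\,|x_i-\hat x_i|\le200\nu\qquad\text{for at least }3m/4\text{ rows }j,\tag{14}$$

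*and*

$$\|x-\hat x\|_1\le800\,\nu/\underline a.$$

*It performs at most*

$$N_0=20+10s\log\left(16n\,\frac{\bar a}{\underline a}\Big(1+\frac{\|y\|_\infty}\nu\Big)\right)$$

*updates, each taking a number of arithmetic operations polynomial in $n$ and $N_0$.*

*Proof.* By Lemma 2, we may assume that $A$ is separating. Whenever $|\operatorname{supp}(z)|<10s$, the vector $v=x-z$ is $k$-sparse and $r=Av+w$. Both error bounds thus follow from Theorem 4 as soon as the algorithm returns. It remains to bound the number of updates.

Lemma 3 with $v=x$ and $t=\|y\|_\infty+\nu$ gives $\|x\|_\infty\le R$. Put $\epsilon=\nu/\bar a\le R$ and

$$I_i=\begin{cases}\{0\}&\text{for }x_i=0,\\ [x_i-\epsilon,x_i+\epsilon]&\text{for }x_i\ne0,\end{cases}\qquad\Phi=\sum_{i=1}^n\log\pi_i(I_i).$$

We always have $\Phi\le0$. Initially,

$$\Phi\ge n\log(1-\tfrac1n)-s\log(2nR/\epsilon)\ge-2-s\log(2nR/\epsilon)=-N_0/10.$$

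Call a vote $(i,\sigma)$ *correct* if $\sigma(u-z_i)>0$ for all $u\in I_i$. In every update, at least 90% of the votes are correct. If $|\operatorname{supp}(z)|\ge10s$, this holds because every vote with $x_i=0$ is correct. Otherwise, it is the second claim of Theorem 4.

Since $z_i$ is a median, each of the two open half-lines has mass at most $1/2$. The normalizing factor for $\pi_i$ is therefore at most $1+(g_{i,1}+g_{i,-1})/2$. The logarithms of these factors sum to at most $1/2$.

Before normalization, no mass decreases, and a correct $(i,\sigma)$ multiplies the mass of $I_i$ by $1+g_{i,\sigma}$. As $\log(1+g)\ge g\log2$ on $[0,1]$, each update increases $\Phi$ by at least

$$0.9\log2-\tfrac12>\tfrac1{10}.$$

Hence there are at most $N_0$ updates.

Finally, each $\pi_i$ consists of one atom and a piecewise constant density with at most $N_0+1$ pieces. Algorithm 1 makes at most $10k$ selections among at most $hn$ candidates. So each update has polynomial cost. □

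**Remark 6.** *For $w=0$, recovery can be made exact. Halve $\nu$ until $y$ lies in the span of the columns indexed by $\operatorname{supp}(\hat x)$, and solve the linear system on these columns. This happens at the latest when $800\nu/\underline a$ is below the smallest nonzero $|x_i|$. The solution equals $x$, because Lemma 3 with $t\to0$ excludes nonzero $k$-sparse vectors in the kernel of $A$.*

*For rational input, the bit complexity of Algorithm 2 is polynomial as well. Before normalization, the weights of the pieces can be kept as integers with $\mathcal O(N_0\log n)$ bits. Each new median solves a linear equation with these coefficients. The common denominator of the break points therefore grows by $\mathcal O(N_0\log n)$ bits per update.*

**Remark 7.** *The complex setting of [8] needs only small changes. Keep separate distributions for real and imaginary parts, and replace $s$ by $2s$. Let a claimed row vote for the sign of whichever part of $r_j/a_{ji}$ is larger in modulus. When (13) holds with $i=i(j)$, that part of $v_i$ has the same sign and modulus at least $|r_j/a_{ji}|/2$. The rest of Section II uses only moduli.*

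## IV. Analysis of Specific Distributions

We now evaluate (2) and (3) with $\eta=1/n$. In the first and third cases below, the distribution does not depend on $n$ or $s$.

**Corollary 8.** *Let $n\ge\max\{m,2s\}$. There is an absolute constant $C'$ such that the conclusion of Theorem 5 holds with probability at least $1-1/n$ in each of the following cases.*

1. *(Slowly varying tails.) $G$ is positive, $G(2t)/G(t)\to1$ as $t\to\infty$, and*
$$m\ge\varepsilon s\log n,$$
*where $\varepsilon>0$ is arbitrary and $s\ge s_0(\varepsilon,G)$.*
2. *(Student-t.) $\xi$ has $p\le1/2$ degrees of freedom, and*
$$m\ge C's\left(1+\frac{\log n}{\log(e/p)}\right).$$
3. *(Log-Cauchy.) $\xi=e^Z$ with $Z$ standard Cauchy, and*
$$m\ge C's\,\frac{\log n}{\log(2s)}.$$

*In the third case, with probability at least $1-3/n$, we also have $\|x-\hat x\|_1\le2200\nu$, and the number of operations is polynomial in $n$ and $\log(2+\|y\|_\infty/\nu)$.*

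*Proof.* **– Case I.** Choose $t_0$ such that $G(2t)\ge2^{-1/2}G(t)$ for $t\ge t_0$. Then (1) holds with $\alpha=1/2$ and $\kappa=\sqrt2/G(t_0)$. Fix $p$ with $2C/\log(e/p)\le\varepsilon/2$. Condition (2) concerns only those $t$ with $G(t)\le2C/(\varepsilon s)$, so it holds for large $s$. Condition (3) holds once $\log n\ge2C/\varepsilon$.

**– Case II.** The density $\varphi(t)\propto(1+t^2/p)^{-(p+1)/2}$ satisfies $\varphi(\lambda t)\ge\lambda^{-p-1}\varphi(t)$ for $\lambda\ge1$. Integration gives $G(\lambda t)\ge\lambda^{-p}G(t)$. This implies (1) with $\alpha=1/2$ and $\kappa=1$, and it implies (2) for all $t$.

**– Case III.** With $\phi=\pi P(Z>z)\in(0,\pi)$, we have

$$-\frac d{dz}\log P(Z>z)=\frac{\sin^2\phi}\phi.$$

The supremum of this expression is less than one, which gives (1) with $\kappa=1$. The expression is also at most $\phi$, so

$$1-\frac{G(2t)}{G(t)}\le\pi G(t)\log2\le3G(t).$$

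Since $\log(2s)\le\sqrt{2s}$, condition (2) holds with $p=(2s)^{-1/2}$ if $C'\ge12C$. Then $\log(e/p)\ge\frac12\log(2s)$, and (3) follows.

Finally, $P(Z>-1)=3/4$, so Hoeffding's inequality gives $\underline a\ge1/e$ except with probability $ne^{-m/8}\le1/n$. Also, $\log\bar a\le n^3$ except with probability $mn/(\pi n^3)\le1/n$. □

For $s\ge n^\theta$ with fixed $\theta>0$, the log-Cauchy bound is $m=\mathcal O(s/\theta)$. This order is optimal even for noiseless recovery with a designed matrix and unlimited computation. Basis pursuit needs order $s\log n$ measurements at $s=n^\theta$, $\theta<1$, with any matrix.

For smaller $s$, the remaining factor $\log n/\log(2s)$ is necessary for the guarantee (14).

**Theorem 9.** *There is an absolute constant $c_0>0$ with the following property. Let $A$ have log-Cauchy entries, $n\ge\max\{2s,16\}$, and*

$$m\le c_0s\,\frac{\log n}{\log(2s)}.$$

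*With probability at least $1-ne^{-\sqrt n/8}$, no map $y\mapsto\hat x$ satisfies (14) with $\nu=1$ for all $s$-sparse $x$ and all $\|w\|_\infty\le1$.*

*Proof.* It suffices to find a $2s$-sparse $v$ with

$$\|Av\|_\infty\le2\qquad\text{and}\qquad\sum_i|a_{ji}v_i|>400\quad\text{for all }j.$$

Indeed, write $v=x-x'$ with $s$-sparse $x$ and $x'$. The data $y=A(x+x')/2$ are compatible with both signals. If (14) held for both, it would hold for both in a common row, contradicting the triangle inequality.

If $m<2s$, take a large multiple of a nonzero $2s$-sparse kernel vector. Otherwise, split the rows into $s$ nonempty groups of size at most $2m/s$, and put $T=1000se^s$. Say that a column *fits* a group if its entries lie in $[T,1.001T]$ on that group and are at most $e^s$ elsewhere. No column fits two groups.

Since $\log T\le9s$, an entry lies in $[T,1.001T]$ with probability at least $c_1/s^2$, for an absolute constant $c_1\in(0,1)$. It is at most $e^s$ with probability at least $1-1/(\pi s)\ge e^{-1/s}$. For small $c_0$, a given column therefore fits a given group with probability at least

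$$(c_1/s^2)^{2m/s}e^{-m/s}\ge n^{-1/2}.$$

By the Chernoff bound, every group has two fitting columns, except with probability $se^{-\sqrt n/8}$.

For each group, assign the coefficients $500/T$ and $-500/T$ to two such columns. The resulting vector $v$ satisfies

$$|(Av)_j|\le\frac{500}T\big(0.001T+2se^s\big)=1.5,\qquad\sum_i|a_{ji}v_i|\ge1000$$

in every row. □

## V. Conclusion

The rate $s\log(n/s)$ is not a barrier for efficient recovery from iid. measurements. For $s=n^\theta$ with $0<\theta<1$, every slowly varying tail beats it by an unbounded factor, and log-Cauchy entries reach the optimal order $s$. The guarantee is uniform over all signals, needs no sample splitting, and survives a constant fraction of arbitrary errors.

The constants in our proofs are very large, and log-Cauchy entries require polynomially many bits, so we make no claim about practical performance. It remains open whether some iid. ensemble allows efficient uniform recovery from $(2+o(1))s$ measurements, and whether any fixed distribution with a finite moment of positive order admits $o(s\log(n/s))$.
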